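# Choosing Optimal Irreversible Perturbations Continuously Requires $d/2$ Coupled Langevin Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

For a Gaussian target in $\mathbb R^d$, a skew-symmetric drift can raise the spectral gap of Langevin dynamics from the smallest eigenvalue of the precision matrix to the mean of all its eigenvalues. Adaptive samplers recompute this drift from a running matrix estimate, so one would like it to depend continuously on the matrix. This paper determines exactly what continuity costs.

For $N$ chains coupled through the drift, the best gap that a continuous rule can guarantee is the mean of the smallest $\min\{d,2N\}$ eigenvalues when $Nd$ is even, and of the smallest $\min\{d,N\}$ when $Nd$ is odd. In particular, for one chain and $d\ge3$, every continuous rule leaves some ill-conditioned targets entirely unaccelerated. With about $d/2$ chains, an explicit Lipschitz formula attains the optimal gap with the least weighted expected squared jump distance. We also find the exact number of continuous pieces needed to accelerate every anisotropic target. For targets with one stiff direction, a single chain admits a continuous optimal rule only in dimensions $2$, $4$ and $8$.

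## 1 Introduction

Many problems in statistics and physics require averages under a density $\pi$ whose normalizing constant is unavailable. The unadjusted Langevin algorithm (ULA) approximates such averages by discretizing a diffusion that uses only $\nabla\log\pi$ (Roberts and Tweedie, 1996). It converges slowly when $\pi$ is anisotropic.

One remedy is an *irreversible perturbation* $J\nabla\log\pi$ of the drift, with $J^\top=-J$ (Hwang et al., 1993). For a Gaussian with precision $S$, Lelièvre et al. (2013) showed that the largest attainable spectral gap is $\operatorname{Tr}(S)/d$. Guillin and Monmarché (2016) and Arnold and Signorello (2022) optimize the diffusion matrix as well. Zhu et al. (2026) identify the gap-optimal $J$ that minimize a weighted expected squared jump distance, a proxy for discretization error. These constructions start from an orthonormal basis in which a given matrix has constant diagonal. The same is true of stabilization by rotation in control theory (Crauel et al., 2007; Damm and Faßbender, 2020).

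Zhu et al. also run their construction on an online estimate of the Fisher information matrix. To keep small changes in that estimate from producing jumps, they modify the pivoting step of Lelièvre et al. The concern is well founded: convergence theory for adaptive samplers commonly assumes regular dependence on the adapted parameter (Andrieu and Moulines, 2006). Reversible Fisher preconditioning (Titsias, 2023) has no such difficulty, because matrix inversion is smooth. This raises a question that, to our knowledge, has not been studied:

> *Can an optimal irreversible perturbation be chosen continuously as a function of the target? If not, how much acceleration survives, and what restores the rest?*

We answer it for any number $N$ of chains coupled by a skew-symmetric matrix, the type of interaction used by Futami et al. (2020). For a single chain, the answer to the first question is no whenever $d\ge3$, whatever the pivoting rule. For general $N$ we compute the exact minimax gap and attain it with one explicit rule. Once there are enough chains, this rule solves the optimization problem of Zhu et al. exactly, without pivots or comparisons.

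The nearest continuity result we know is that of Chen and Li (2024). They prove that the *set* of symmetric matrices with a prescribed diagonal varies Hölder continuously with the spectrum, which does not provide a continuous choice. Topological obstructions are known for other matrix problems, including canonical forms of control systems (Hazewinkel and Kalman, 1976), diagonalization (Grove and Pedersen, 1984) and avoidance of eigenvalue crossings (Friedland et al., 1984). Using topology to count the branches of an algorithm is an idea of Smale (1987). Our construction combines the triangular formula of Zhu et al. with real versions of the maximally entangled bases of quantum information (Werner, 2001).

Section 2 fixes notation and recalls the optimal perturbations for a known target. Section 3 solves the continuous design problem. Section 4 asks whether branching, or knowledge of the eigenvalues, can replace the additional chains. Section 5 lists open questions, and Appendix A contains the proofs.

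## 2 Background on irreversible perturbations of coupled chains

Let $\mathcal P_d$ be the set of real symmetric positive definite $d\times d$ matrices. For $S\in\mathcal P_d$ with eigenvalues $\lambda_1\le\dots\le\lambda_d$, put

$$
\bar\lambda_k(S)=\frac{\lambda_1+\dots+\lambda_k}{k}=\min_{\Pi}\frac{\operatorname{Tr}(\Pi S)}{k},
\qquad
\gamma_\star(S)=\frac{\operatorname{Tr}S}{d}.
\tag{1}
$$

The minimum is over orthogonal projections of rank $k$ (Fan, 1949), so $\bar\lambda_k$ is concave. We call $S$ *anisotropic* if it is not a multiple of $I$.

The joint state of $N$ chains lies in $\mathbb R^n=\mathbb R^N\otimes\mathbb R^d$, where $n=Nd$. Write $\mathbf S=I_N\otimes S$. For any skew-symmetric $J\in\mathbb R^{n\times n}$, the diffusion

$$
\mathrm dX_t=-(I+J)\mathbf SX_t\,\mathrm dt+\sqrt2\,\mathrm dW_t
$$

preserves $\mathcal N(0,S^{-1})^{\otimes N}$. ULA is its Euler discretization with step size $h$.

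We represent the perturbation by the skew-symmetric matrix $K=\mathbf S^{1/2}J\mathbf S^{1/2}$. The drift matrix is similar to $\mathbf S+K$, and the spectral gap of the generator is (Metafune et al., 2002)

$$
\gamma(S,K)=\min\{\Re\zeta:\ \zeta\text{ an eigenvalue of }\mathbf S+K\}.
$$

This is a continuous function of $(S,K)$.

For a unit vector $z=(z_1,\dots,z_N)\in(\mathbb C^d)^N$ with $z_l=x_l+\mathrm iy_l$, define

$$
\rho(z)=\sum_{l=1}^N\big(x_lx_l^\top+y_ly_l^\top\big).
$$

This matrix is positive semidefinite, has trace one, and depends only on the line through $z$. Its rank is at most $2N$, and at most $N$ if $z$ is real. Since $z^*Kz$ is purely imaginary,

$$
(\mathbf S+K)z=\zeta z
\quad\Longrightarrow\quad
\Re\zeta=z^*\mathbf Sz=\operatorname{Tr}\big(\rho(z)S\big).
\tag{2}
$$

### 2.1 Optimal perturbations for a known Gaussian target

Equation (2) and $\operatorname{Tr}K=0$ give

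$$
\lambda_1(S)\le\gamma(S,K)\le\gamma_\star(S).
\tag{3}
$$

The left side is the unperturbed gap. We say that $K$ *accelerates* $S$ if the left inequality is strict.

Following Zhu et al. (2026), let $\mathcal J_{\rm s}$ be the set of perturbations with gap $\gamma_\star(S)$. Let $\mathcal J_{\rm se}\subset\mathcal J_{\rm s}$ consist of those that minimize

$$
\mathcal E_2=-\operatorname{Tr}(J\mathbf SJ\mathbf S)=\|K\|_F^2,
$$

which is, up to a factor $h^2$, the $J$-dependent part of the weighted jump distance. Their Theorem 4, applied to $\mathbf S$, states that

$$
\min_{\mathcal J_{\rm s}}\mathcal E_2=N\,\|S-\gamma_\star I\|_F^2,
\tag{4}
$$

and that every minimizer makes all eigenvalues of $\mathbf S+K$ equal to $\gamma_\star$.

## 3 Design of continuous irreversible perturbations

A *rule* is a map $S\mapsto K(S)$ into the real skew-symmetric $n\times n$ matrices. Continuity of $K(S)$ is equivalent to continuity of $J(S)$. We place no restriction on the size of the perturbation or on the cost of computing it.

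### 3.1 Illustration: three-dimensional Gaussian

Fix $0<m<L$, and consider the targets with one stiff direction,

$$
S_u=mI+(L-m)uu^\top,\qquad |u|=1.
\tag{5}
$$

Take $d=3$ and $N=1$, so that $Kx=\omega\times x$ for some $\omega\in\mathbb R^3$. With $c=L-m$, the characteristic polynomial of $S_u+K-mI$ is

$$
\zeta^3-c\,\zeta^2+|\omega|^2\zeta-c\,(\omega\cdot u)^2.
$$

If $\omega\cdot u=0$, then zero is a root and there is no acceleration.

Because $S_{-u}=S_u$, the function $u\mapsto\omega(S_u)\cdot u$ is odd for every rule. If the rule is continuous, this function vanishes somewhere on every path from $u$ to $-u$. If instead the rule takes values in $\mathcal J_{\rm se}$, the polynomial is $(\zeta-c/3)^3$. Then $\omega\cdot u=\pm c/\sqrt{27}$, and the rule jumps on every such path.

### 3.2 Optimal continuous rules as solution to a minimax problem

For $S_0\in\mathcal P_d$, let

$$
\mathcal O(S_0)=\{OS_0O^\top:O^\top O=I\},
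\qquad
\mathcal C(S_0)=\operatorname{conv}\mathcal O(S_0).
$$

The set $\mathcal C(S_0)$ consists of the targets with the same trace as $S_0$ that are no more anisotropic, in the sense of majorization. Without a continuity requirement, every one of them can be given the gap $\gamma_\star(S_0)$. From now on, set

$$
\nu=\begin{cases}2,&Nd\text{ even},\\1,&Nd\text{ odd},\end{cases}
\qquad\qquad
k=\min\{d,\nu N\}.
$$

**Theorem 1 (Minimax gap).** *For all $d,N\ge1$ and $S_0\in\mathcal P_d$,*

$$
\max_{K(\cdot)\ \mathrm{continuous}}\ \ \min_{S\in\mathcal C(S_0)}\gamma\big(S,K(S)\big)=\bar\lambda_k(S_0).
$$

*One rule, given by Algorithm 1 below, attains the maximum for all $S_0$ at once.*

Appendix A.1 gives the proof. The idea is that, by (2), an eigenvector can average $S$ over at most $2N$ directions. Against a fixed eigenvector, an adversary would make those directions slow. A fixed-point argument shows that a continuous rule cannot escape this adversary.

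**Corollary 2.**

*(a) A continuous rule on $\mathcal P_d$ with values in $\mathcal J_{\rm s}$ exists if and only if $\nu N\ge d$. The same holds for $\mathcal J_{\rm se}$.*

*(b) Suppose $\nu N<d$. For every continuous rule and all $0<m<L$, there is an $S$ with $mI\preceq S\preceq LI$ such that*

$$
\gamma\big(S,K(S)\big)=\lambda_1(S)=m,
\qquad\text{although}\qquad
\gamma_\star(S)=L-\tfrac kd(L-m).
$$

For one chain and $d\ge3$ we have $k/d\le1/2$. Every continuous rule therefore misses the optimal gap by a factor of at least $L/(2m)$ on some target. For that target, $\|(I-h(\mathbf S+K))^t\|_2\ge|1-hm|^t$, so the slow mode is present in ULA for every step size and every number $t$ of iterations.

The smallest sufficient number of chains is $d/2$ for even $d$, and $2\lceil d/4\rceil$ for odd $d\ge3$. The condition is not monotone in $N$: for $d=7$, four chains suffice and five do not.

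As an example, take the Gaussian benchmark $S_0^{-1}=\operatorname{diag}(1,4,16,64)$ of Zhu et al. The worst-case gaps over $\mathcal C(S_0)$ are:

| Design | Worst-case gap |
|---|---|
| No perturbation | $1/64\approx0.016$ |
| Best continuous rule, one chain | $5/128\approx0.039$ |
| Best continuous rule, two chains | $85/256\approx0.332$ |
| Best unrestricted rule, any number of chains | $85/256\approx0.332$ |

### 3.3 An explicit optimal rule

For a subspace $H\subset\mathbb R^n$, let $\rho_H$ be the average of $\rho(v)$ over an orthonormal basis of $H$. If that basis forms the columns of $V$, then

$$
\frac{\operatorname{Tr}(V^\top\mathbf SV)}{\dim H}=\operatorname{Tr}(\rho_HS)
\qquad\text{for every symmetric }S.
\tag{6}
$$

This identity determines $\rho_H$ and shows that it does not depend on the basis. We call $H$ *flat* if $k\rho_H$ is an orthogonal projection of rank $k$.

**Proposition 3 (Flat decompositions).** *For all $d$ and $N$, the space $\mathbb R^n$ is an orthogonal direct sum of flat lines and flat planes. If $Nd$ is even, planes suffice.*

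Appendix A.2 constructs the decomposition explicitly. It depends only on $(d,N)$, and it replaces the target-dependent basis of earlier constructions. Let $\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$.

---

**Algorithm 1.** A continuous perturbation for $N$ chains.

**Input:** $S\in\mathcal P_d$ and a fixed parameter $\theta\ge0$.

1. Let $V_1,\dots,V_q$ hold orthonormal bases of the subspaces in Proposition 3.
2. Compute $B_{ij}=V_i^\top\mathbf SV_j$, and let $\mu_j$ be the mean of the diagonal entries of $B_{jj}$.
3. For each plane, set $r_j=\|B_{jj}-\mu_jI\|_F/\sqrt2$.
4. Set
$$
K_\theta(S)=\sum_{i<j}\big(V_iB_{ij}V_j^\top-V_jB_{ji}V_i^\top\big)+\sum_{\text{planes }j}\sqrt{r_j^2+j^2\theta^2}\;V_j\Omega V_j^\top .
$$

**Return:** $J=\mathbf S^{-1/2}K_\theta(S)\,\mathbf S^{-1/2}$.

---

The first sum is a block version of the triangular formula of Zhu et al. The second applies the optimal two-dimensional perturbation of Lelièvre et al. inside each plane.

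**Theorem 4 (Properties of the rule).** *For all $d$, $N$, $\theta\ge0$ and $S,S'\in\mathcal P_d$:*

*(a) $\gamma(S,K_\theta(S))\ge\bar\lambda_k(S)$.*

*(b) $\|K_\theta(S)-K_\theta(S')\|_F\le\sqrt N\,\|S-S'\|_F$.*

*(c) $\|K_0(S)\|_F^2\le N\|S-\gamma_\star I\|_F^2$. If $\nu N\ge d$, then $K_0(S)$ lies in $\mathcal J_{\rm se}$. For $d\ge2$, no rule with values in $\mathcal J_{\rm se}$ has a smaller Lipschitz constant than that in (b).*

*(d) With the ordering of subspaces in Appendix A.2, multiplying by the assembled $J$ costs $O(d^2)$ operations per chain.*

See Appendix A.3 for the proof. Part (d) says that the cost per chain has the same order as for one chain with a dense perturbation.

**Remark (The parameter $\theta$).** For $\theta>0$ the rule is real-analytic. If in addition $Nd$ is even, the drift has the distinct eigenvalues $\mu_j\pm\mathrm ij\theta$ and is diagonalizable. As $\theta\to\infty$, the matrix $(\mathbf S+K_\theta)/\theta$ tends to $\sum_jjV_j\Omega V_j^\top$, which is normal with simple spectrum. Its eigenvectors therefore approach an orthonormal basis, uniformly for bounded $S$. Hence, for any $\varepsilon>0$ and $\theta$ large enough,

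$$
\|e^{-t(\mathbf S+K_\theta)}\|_2\le(1+\varepsilon)\,e^{-\bar\lambda_k(S)t}\qquad(t\ge0).
$$

As in Arnold and Signorello (2022), the better prefactor is paid for by a larger perturbation.

### 3.4 Extension to non-Gaussian targets

For a general target, Zhu et al. replace $S$ by the Fisher information matrix $\mathcal F=\mathbb E_\pi[\nabla\log\pi\,\nabla\log\pi^\top]$. The Fisher matrix of $\pi^{\otimes N}$ is $I_N\otimes\mathcal F$, so Corollary 2(a) and Theorem 4 apply unchanged to their design problem (P3).

In particular, if the online estimates $\widehat{\mathcal F}_t$ stay in a compact subset of $\mathcal P_d$, Algorithm 1 gives

$$
\|J_{t+1}-J_t\|_F=O\big(\|\widehat{\mathcal F}_{t+1}-\widehat{\mathcal F}_t\|_F\big).
$$

These statements concern the matrix problem. We make no claim about the spectral gap of a non-Gaussian generator.

## 4 When do fewer chains suffice?

### 4.1 Rules with branches

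A rule has *$M$ pieces* if $\mathcal P_d$ can be partitioned into $M$ sets, of any kind, such that its restriction to each is continuous. For example, an algorithm with $M$ computation paths, each evaluating a continuous formula, defines such a rule.

**Theorem 5 (Chains versus branches).** *There is a rule with $M$ pieces that accelerates every anisotropic $S\in\mathcal P_d$ if and only if $\nu MN\ge d$.*

Appendix A.4 contains the proof. For one chain, exactly $d/2$ pieces are needed in even dimension and exactly $d$ in odd dimension. Every algorithm with output in $\mathcal J_{\rm s}$ needs at least this many.

### 4.2 Targets with known eigenvalues

Theorem 1 allows the eigenvalues to vary within $\mathcal C(S_0)$. For one chain, the obstruction often remains when only the orientation is unknown.

**Theorem 6 (Fixed spectrum).** *Let $N=1$, and let the rule be continuous on $\mathcal O(S_0)$.*

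*(a) If $2^v$ is the largest power of two dividing $d$, then some $S\in\mathcal O(S_0)$ has gap at most $\bar\lambda_{2^v}(S_0)$. In odd dimension, some orientation is therefore not accelerated.*

*(b) Suppose at most one eigenvalue of $S_0$ has odd multiplicity. Then some $S\in\mathcal O(S_0)$ is not accelerated. Moreover, for every continuous choice of diffusion matrix $D(S)\succeq0$ with $\operatorname{Tr}D(S)\le d$, there is an $S\in\mathcal O(S_0)$ for which $(D(S)+J(S))S$ has an eigenvalue of real part at most $d/\operatorname{Tr}(S^{-1})$.*

The proof is given in Appendix A.5. The last bound is attained by $J=0$ and the reversible Fisher preconditioner $D=dS^{-1}/\operatorname{Tr}(S^{-1})$. On these classes, continuous irreversible designs thus give no worst-case gain over preconditioning. Without continuity, the same trace constraint allows the rate $\lambda_d$ (Guillin and Monmarché, 2016).

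For the family (5) there is a complete answer, and it shows that discontinuities occur close to typical targets.

**Theorem 7 (One stiff direction).** *Let $N=1$ and $d\ge2$.*

*(a) If $d\in\{2,4,8\}$, there is a continuous rule on $\{S_u\}$ with values in $\mathcal J_{\rm se}$.*

*(b) Otherwise, take any rule that accelerates every $S_u$, and let $\mathcal D\subset\mathbb S^{d-1}$ be the set of discontinuities of $u\mapsto K(S_u)$. Then $\mathcal D\neq\emptyset$. For $u$ uniform on the sphere,*

$$
\mathbb E\,\operatorname{dist}(u,\mathcal D)\le C\,\frac{\log d}{\sqrt d},
$$

*where the distance is geodesic and $C$ is a universal constant.*

This is proved in Appendix A.6. It applies, for each fixed random seed, to the algorithms of Lelièvre et al. and of Zhu et al.

## 5 Conclusion

For a single chain in dimension at least three, optimal irreversible acceleration and continuous dependence on the target are incompatible. Coupling chains removes the conflict at an exact rate: when $Nd$ is even, each chain adds two eigenvalues to the average that can be guaranteed. A decomposition that does not depend on the target attains this limit, and with about $d/2$ chains it recovers the full optimum.

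Three questions remain open. First, Theorem 5 counts the pieces needed for some acceleration, and we do not know whether the same number suffices for the optimal gap. Second, when $d$ is a power of two, Theorems 6 and 7 do not classify all spectra that admit a continuous optimal rule. Third, our bounds concern the worst target for a given rule. They do not determine the best expected gap of a randomized continuous rule on a target fixed in advance.

## Appendix A Proofs

### A.1 Proofs of Theorem 1 and Corollary 2

We use the Poincaré–Hopf theorem in the following form: every continuous vector field on a closed manifold with nonzero Euler characteristic has a zero. The manifold need not be orientable.

Let $\mathbb F=\mathbb C$ if $n$ is even and $\mathbb F=\mathbb R$ if $n$ is odd. Let $\mathbb P$ be the projective space of lines in $\mathbb F^n$. Then $\chi(\mathbb P)=n$ in the first case and $\chi(\mathbb P)=1$ in the second. In both cases $\rho$ is continuous on $\mathbb P$, and

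$$
\operatorname{rank}\rho(\ell)\le\nu N\qquad(\ell\in\mathbb P).
\tag{7}
$$

**Lemma 8.** *Let $\mathcal C\subset\mathcal P_d$ be compact and convex, let $K^1,\dots,K^M$ be continuous rules on $\mathcal C$, and let $a\in\mathbb R$. Suppose that for every $(\ell_1,\dots,\ell_M)\in\mathbb P^M$ there is an $S\in\mathcal C$ with $\operatorname{Tr}(\rho(\ell_i)S)\le a$ for all $i$. Then there is an $S\in\mathcal C$ with $\gamma(S,K^i(S))\le a$ for all $i$.*

*Proof.* Fix $\varepsilon>0$. The open sets

$$
U_S=\big\{\ell\in\mathbb P^M:\operatorname{Tr}(\rho(\ell_i)S)<a+\varepsilon\text{ for all }i\big\},\qquad S\in\mathcal C,
$$

cover $\mathbb P^M$. Choose a finite subcover $\{U_{S_j}\}$ and a subordinate partition of unity $\{\phi_j\}$. Put $S(\ell)=\sum_j\phi_j(\ell)S_j$. This is a continuous map into $\mathcal C$, and by linearity

$$
\operatorname{Tr}\big(\rho(\ell_i)S(\ell)\big)<a+\varepsilon\qquad\text{for all }\ell\text{ and }i.
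\tag{8}
$$

Let $A_i(\ell)=I_N\otimes S(\ell)+K^i(S(\ell))$. The tangent space of $\mathbb P$ at $\ell_i$ is $\operatorname{Hom}_{\mathbb F}(\ell_i,\mathbb F^n/\ell_i)$. The maps $z\mapsto A_i(\ell)z\bmod\ell_i$, for $z\in\ell_i$, therefore define a continuous vector field on $\mathbb P^M$.

Since $\chi(\mathbb P^M)=\chi(\mathbb P)^M\ne0$, this field vanishes at some $\ell$. Each $\ell_i$ is then an eigenline of $A_i(\ell)$. By (2) and (8),

$$
\max_i\gamma\big(S(\ell),K^i(S(\ell))\big)<a+\varepsilon.
$$

The continuous function $S\mapsto\max_i\gamma(S,K^i(S))$ attains its minimum on $\mathcal C$. As $\varepsilon$ was arbitrary, that minimum is at most $a$. ∎

**Proof of Theorem 1.** Put $a=\bar\lambda_k(S_0)$ and fix $\ell\in\mathbb P$. By (7), the range of $\rho(\ell)$ lies in a subspace $F\subset\mathbb R^d$ of dimension $k$. Choose a matrix in $\mathcal O(S_0)$ that preserves $F$ and has the eigenvalues $\lambda_1(S_0),\dots,\lambda_k(S_0)$ there. Average it over the cyclic permutations of these $k$ eigenvalues, keeping the eigenvectors fixed.

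The result $S$ lies in $\mathcal C(S_0)$ and equals $aI$ on $F$, so $\operatorname{Tr}(\rho(\ell)S)=a$. Lemma 8 with $M=1$ now shows that the minimum in Theorem 1 is at most $a$ for every continuous rule.

Conversely, $\bar\lambda_k$ is concave and equals $a$ on $\mathcal O(S_0)$, so $\bar\lambda_k\ge a$ on $\mathcal C(S_0)$. By Theorem 4(a) and (b), proved independently below, $K_\theta$ is continuous and has gap at least $a$ throughout $\mathcal C(S_0)$. ∎

**Proof of Corollary 2.** For (b), let $S_0$ have eigenvalue $m$ with multiplicity $k$ and eigenvalue $L$ with multiplicity $d-k$. Every $S\in\mathcal C(S_0)$ satisfies $mI\preceq S\preceq LI$ and has the stated value of $\gamma_\star$. Theorem 1 and (3) give such an $S$ with

$$
m\le\lambda_1(S)\le\gamma(S,K(S))\le m.
$$

Necessity in (a) follows from (b). Sufficiency follows from Theorem 4(b) and (c). ∎

### A.2 Proof of Proposition 3

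Write $R(\alpha)$ for the rotation of $\mathbb R^2$ through the angle $\alpha$.

**Lemma 9.** *Let $H_0,\dots,H_{r-1}\subset\mathbb R^n$ be all lines or all planes, supported on pairwise disjoint sets of chains. Then $\bigoplus_jH_j$ is an orthogonal sum of lines and planes $H$, each with $\rho_H=\frac1r\sum_j\rho_{H_j}$. If the $H_j$ are planes, so are all the $H$.*

*Proof.* Let $U_j$ hold an orthonormal basis of $H_j$. Since the supports are disjoint, $U_i^\top U_j=0$ and $U_i^\top\mathbf SU_j=0$ for $i\ne j$.

For planes, set $W_a=r^{-1/2}\sum_jU_jR(2\pi aj/r)$ for $a\in\mathbb Z_r$. Then

$$
W_a^\top W_{a'}=\delta_{aa'}I_2,
\qquad
\operatorname{Tr}(W_a^\top\mathbf SW_a)=\frac1r\sum_j\operatorname{Tr}(U_j^\top\mathbf SU_j).
$$

By (6), the ranges of the $W_a$ have the required property.

For lines, the vectors $w_a=r^{-1/2}\sum_je^{2\pi\mathrm iaj/r}U_j$ are orthonormal in $\mathbb C^n$. They satisfy $w_{-a}=\overline{w_a}$ and $w_a^*\mathbf Sw_a=\frac1r\sum_jU_j^\top\mathbf SU_j$. For $0\le a\le r/2$, let $H$ be the real span of the real and imaginary parts of $w_a$. Its complexification has the orthonormal basis $\{w_a,w_{-a}\}$, which has one or two elements. Again (6) gives the claim. ∎

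We now build the decomposition in three cases. In each case the subspaces come in *groups*, and we list the members of each group consecutively.

**Case 1: $d$ is even, or $Nd$ is odd.** Split $\mathbb R^d$ into $p=d/\nu$ coordinate blocks of dimension $\nu$. This splits $\mathbb R^n$ into the cells of an $N\times p$ array, with one row for each chain.

Partition the array into $\max\{N,p\}$ cyclic diagonals. Each has $r=\min\{N,p\}$ cells, lying in distinct rows and distinct columns. Apply Lemma 9 to each diagonal to obtain one group. Every resulting $\rho_H$ is $1/(\nu r)$ times a coordinate projection of rank $\nu r=k$.

**Case 2: $d$ is odd, $N=2p$ and $4p<d$.** Here $k=4p$. Arrange the chains in $p$ pairs, and index the standard basis $e_j$ of $\mathbb R^d$ by $\mathbb Z_d$. The state space of one pair has the orthonormal basis

$$
x_j^\pm=(e_j,\pm e_{j+1})/\sqrt2,\qquad j\in\mathbb Z_d.
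$$

It is therefore the orthogonal sum of the planes $Q_j=\operatorname{span}(x_j^+,x_{j+2}^-)$, which satisfy

$$
\rho_{Q_j}=\frac14\sum_{i=0}^3e_{j+i}e_{j+i}^\top.
$$

For each $b\in\mathbb Z_d$, take $Q_{b+4l}$ in the $l$-th pair, for $l=0,\dots,p-1$, and apply Lemma 9 to obtain one group. Every plane of every pair is used exactly once. The resulting $\rho_H$ equal $\frac1{4p}\sum_{i=0}^{4p-1}e_{b+i}e_{b+i}^\top$. These $4p$ indices are distinct, so the planes are flat.

**Case 3: $d$ is odd, $N=2p$ and $4p>d$.** Here $k=d$. Let

$$
O=\operatorname{diag}\Big(R\big(\tfrac{2\pi}d\big),R\big(\tfrac{4\pi}d\big),\dots,R\big(\tfrac{(d-1)\pi}d\big),1\Big).
$$

Its eigenvalues are the $d$-th roots of unity. Hence $\operatorname{Tr}O^a$ equals $d$ if $d$ divides $a$, and $0$ otherwise. Let $T_1,T_2,\dots$ be the sequence of period four that begins

$$
\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
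\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
$$

These matrices are orthogonal and satisfy $\operatorname{Tr}(T_i^\top T_j)=2\delta_{ij}$ for $1\le i,j\le4$. Also, $T_{2s-1}^\top T_{2s}$ is symmetric for every $s$.

Write $\mathbb R^N=\mathbb R^p\otimes\mathbb R^2$, and let $(f_l)_{l\in\mathbb Z_p}$ be the standard basis of $\mathbb R^p$. For $a\in\mathbb Z_d$, $b\in\mathbb Z_p$ and $w\in\mathbb R^2$, define

$$
G_{i,b}\,w=f_{\lceil i/4\rceil+b}\otimes T_iw,
\qquad
V_{a,b}\,w=\frac1{\sqrt d}\sum_{i=1}^d(G_{i,b}\,w)\otimes O^ae_i .
$$

For any $d\times d$ matrix $B$,

$$
V_{a,b}^\top(I_N\otimes B)V_{a',b'}=\frac1d\sum_{i,j}\big(O^{-a}BO^{a'}\big)_{ij}\,G_{i,b}^\top G_{j,b'}.
\tag{9}
$$

*Orthogonality.* Take $B=I$. Only terms with $i=j$ or $\{i,j\}=\{2s-1,2s\}$ contribute. For these terms $\lceil i/4\rceil=\lceil j/4\rceil$, so $G_{i,b}^\top G_{j,b'}=\delta_{bb'}T_i^\top T_j$. The two off-diagonal terms of each rotation block cancel, because their coefficients are opposite and $T_{2s-1}^\top T_{2s}$ is symmetric. Thus

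$$
V_{a,b}^\top V_{a',b'}=\delta_{bb'}\,\frac{\operatorname{Tr}O^{a'-a}}d\,I_2=\delta_{aa'}\delta_{bb'}I_2.
$$

The ranges of the $V_{a,b}$ are therefore $dp=n/2$ mutually orthogonal planes.

*Flatness.* Since $\lceil d/4\rceil\le p$, we have $\operatorname{Tr}(G_{i,b}^\top G_{j,b})=2\delta_{ij}$ for $1\le i,j\le d$. Taking $B=S$ in (9) gives $\operatorname{Tr}(V_{a,b}^\top\mathbf SV_{a,b})=2\operatorname{Tr}(S)/d$. By (6), each plane has $\rho_H=I/d$. The planes with the same $b$ form a group. ∎

### A.3 Proof of Theorem 4

**(a)** In the basis $V_1,\dots,V_q$, the matrix $\mathbf S+K_\theta$ is block upper triangular. A line contributes the eigenvalue $\mu_j$. For a plane, write

$$
B_{jj}-\mu_jI=\begin{pmatrix}\alpha&\beta\\\beta&-\alpha\end{pmatrix},\qquad r_j^2=\alpha^2+\beta^2.
$$

Adding $\sqrt{r_j^2+j^2\theta^2}\,\Omega$ gives a traceless matrix with determinant $j^2\theta^2$. The plane therefore contributes the eigenvalues $\mu_j\pm\mathrm ij\theta$. By (6), flatness and (1), every $\mu_j$ is at least $\bar\lambda_k(S)$.

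**(b)** Use primes for quantities computed from $S'$. The map $r\mapsto\sqrt{r^2+j^2\theta^2}$ is $1$-Lipschitz. Taking the traceless part does not increase the Frobenius norm, so $\sqrt2\,|r_j-r_j'|\le\|B_{jj}-B_{jj}'\|_F$. Since $\|\Omega\|_F=\sqrt2$,

$$
\|K_\theta(S)-K_\theta(S')\|_F^2\le\sum_{i,j}\|B_{ij}-B'_{ij}\|_F^2=N\|S-S'\|_F^2.
$$

**(c)** We have $K_0(\gamma_\star I)=0$, so the inequality is (b) with $S'=\gamma_\star(S)I$. If $k=d$, then (a) and (3) place $K_0(S)$ in $\mathcal J_{\rm s}$, and (4) shows that it is a minimizer.

By (4), any rule with values in $\mathcal J_{\rm se}$ vanishes at $\gamma_\star(S)I$ and has norm $\sqrt N\|S-\gamma_\star I\|_F$ at $S$. Its Lipschitz constant is therefore at least $\sqrt N$.

**(d)** Each group in Appendix A.2 spans a space of dimension at most $2d$. That space has an orthonormal basis consisting of coordinate vectors in Cases 1 and 3, and of vectors $x_j^\pm$ in Case 2. Changing coordinates to the union of these bases costs $O(n)$.

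In this basis $\mathbf S$ has at most $2d$ nonzero entries per row, because each basis vector is supported on one chain or one pair. The block of $K_\theta$ between two different groups is, up to sign, the corresponding block of $\mathbf S$. Hence $K_\theta$ has at most $4d$ nonzero entries per row. Multiplication by $K_\theta$ and by $\mathbf S^{-1/2}$ thus costs $O(Nd^2)$. ∎

### A.4 Proof of Theorem 5

**Necessity.** Suppose that $\nu MN<d$ and that a rule $K$ with $M$ pieces accelerates every anisotropic target. Let

$$
\mathcal C=\{I+\Sigma:\Sigma\succeq0,\ \operatorname{Tr}\Sigma=1\}.
$$

Then $\gamma(S,K(S))>1$ on all of $\mathcal C$, including its isotropic element $(1+1/d)I$. Let $Y_1,\dots,Y_M$ be the pieces intersected with $\mathcal C$. We first replace $K$ by $M$ rules that are continuous on all of $\mathcal C$.

For $x\in Y_i$, choose $\varepsilon_x>0$ so that $\gamma(S,K')>1$ whenever $\|S-x\|_F<\varepsilon_x$ and $\|K'-K(x)\|_F<\varepsilon_x$. Then choose $0<\delta_x\le\varepsilon_x$ so that $\|K(y)-K(x)\|_F<\varepsilon_x$ for all $y\in Y_i$ with $\|y-x\|_F<2\delta_x$. Finitely many of the open balls with center $x$ and radius $\delta_x$ cover $\mathcal C$. Let $Z_i\subset Y_i$ be the sets of their centers, and put

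$$
\phi_x(S)=\big(\delta_x-\|S-x\|_F\big)_+,\qquad
\Phi_i=\sum_{x\in Z_i}\phi_x,\qquad
\eta=\min_{S\in\mathcal C}\max_i\Phi_i(S)>0.
$$

Define the continuous rules

$$
K^i(S)=\frac{\sum_{x\in Z_i}\phi_x(S)K(x)}{\max\{\Phi_i(S),\eta\}}.
$$

Given $S\in\mathcal C$, pick $i$ with $\Phi_i(S)\ge\eta$. Then $K^i(S)$ is a convex combination of the $K(y)$ with $y\in Z_i$ and $\phi_y(S)>0$. Among these centers, let $x$ have the largest radius. All the others lie within $2\delta_x$ of $x$, so $\|K^i(S)-K(x)\|_F<\varepsilon_x$. Also $\|S-x\|_F<\varepsilon_x$. Therefore

$$
\max_i\gamma\big(S,K^i(S)\big)>1\qquad\text{for all }S\in\mathcal C.
\tag{10}
$$

On the other hand, for any $\ell\in\mathbb P^M$, the matrix $\sum_i\rho(\ell_i)$ has rank at most $\nu MN<d$. Take a unit vector $u$ in its kernel. Then $S=I+uu^\top$ lies in $\mathcal C$ and satisfies $\operatorname{Tr}(\rho(\ell_i)S)=1$ for every $i$. Lemma 8 with $a=1$ contradicts (10).

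**Sufficiency.** Suppose $\nu MN\ge d$, so that $Mk\ge d$. In the decomposition of Proposition 3, merge lines in pairs until at most one line remains. Call the resulting subspaces $H_j$, with orthonormal bases $V_j$. Each $\rho_{H_j}$ has rank at least $k$.

The matrix $K^0=\sum_{\text{planes }j}jV_j\Omega V_j^\top$ has simple spectrum. Each of its unit eigenvectors $z$ has $\rho(z)=\rho_{H_j}$ for some $j$.

For any indices $j_1,\dots,j_M$, the function

$$
(O_1,\dots,O_M)\mapsto\det\sum_{i=1}^MO_i\,\rho_{H_{j_i}}O_i^\top
\tag{11}
$$

is real-analytic on the connected manifold $SO(d)^M$. It is not identically zero, because $M$ subspaces of dimension at least $k$ can be rotated to span $\mathbb R^d$. There are finitely many such functions, so we can fix $(O_1,\dots,O_M)$ at which none vanishes. Set

$$
K^i=(I_N\otimes O_i)\,K^0\,(I_N\otimes O_i)^\top.
$$

Suppose that none of $K^1,\dots,K^M$ accelerates $S$. By (2), each $\mathbf S+K^i$ has a unit eigenvector $z^i$ with $(z^i)^*\mathbf Sz^i=\lambda_1$. Then $\mathbf Sz^i=\lambda_1z^i$, so $z^i$ is also an eigenvector of $K^i$.

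It follows that $\rho(z^i)=O_i\rho_{H_{j_i}}O_i^\top$ for some $j_i$, and that the range of this matrix lies in $\ker(S-\lambda_1I)$. Since (11) is nonzero, these ranges span $\mathbb R^d$, and so $S=\lambda_1I$.

The rule that selects the first $K^i$ with the largest gap therefore accelerates every anisotropic target. It is constant on each of $M$ pieces. ∎

### A.5 Proof of Theorem 6

Let $\mathrm{Gr}_j(\mathbb R^p)$ be the Grassmannian of $j$-dimensional subspaces. Its tangent space at $E$ is $\operatorname{Hom}(E,\mathbb R^p/E)$. We use the following standard facts (for background, see Milnor and Stasheff, 1974).

- The Schubert cell decomposition gives $\chi(\mathrm{Gr}_j(\mathbb R^p))\equiv\binom pj\pmod2$ and $\chi(\mathrm{Gr}_{2j}(\mathbb R^p))=\binom{\lfloor p/2\rfloor}{j}$.
- A closed manifold with odd Euler characteristic has nonzero top Stiefel–Whitney class.
- If a vector bundle has nonzero top Stiefel–Whitney class, each of its sections has a zero.
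- Pullback to the projectivization of a vector bundle is injective on mod $2$ cohomology.

**(a)** Put $j=2^v$. If $j=d$, the claim is (3). Otherwise, let $\mathrm{Fl}$ be the manifold of ordered tuples $\ell=(\ell_1,\dots,\ell_d)$ of mutually orthogonal lines in $\mathbb R^d$. Let $S(\ell)\in\mathcal O(S_0)$ have eigenvalue $\lambda_i(S_0)$ on $\ell_i$, and put $E(\ell)=\ell_1\oplus\dots\oplus\ell_j$.

By Lucas's theorem $\binom dj$ is odd, so the tangent bundle of $\mathrm{Gr}_j(\mathbb R^d)$ has nonzero top class. The map $E:\mathrm{Fl}\to\mathrm{Gr}_j(\mathbb R^d)$ is an iterated projective bundle, so the pullback of this class is nonzero.

The maps $x\mapsto K(S(\ell))x\bmod E(\ell)$, for $x\in E(\ell)$, form a section of the pulled-back bundle. This section therefore vanishes at some $\ell$. The subspace $E(\ell)$ is then invariant under both $S(\ell)$ and $K(S(\ell))$. The restriction of their sum has trace $j\bar\lambda_j(S_0)$, so one of its eigenvalues has real part at most $\bar\lambda_j(S_0)$.

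**(b)** Let $s_1<\dots<s_p$ be the distinct eigenvalues of $S_0$, with multiplicities $d_1,\dots,d_p$. A point of $\mathcal O(S_0)$ is specified by choosing its even-dimensional eigenspaces one after another, each orthogonal to the earlier ones. Thus $\mathcal O(S_0)$ is an iterated bundle of Grassmannians of even-dimensional subspaces, and $\chi(\mathcal O(S_0))>0$.

Identify $S$ with the flag $E_1\subset E_1\oplus E_2\subset\cdots$ formed from its eigenspaces. The group $GL_d(\mathbb R)$ acts on such flags. Hence the matrices $B(S)=(D(S)+J(S))S$, acting infinitesimally, define a continuous vector field on $\mathcal O(S_0)$.

At a zero of this field, $B(S)$ preserves the flag, so it is block triangular with respect to $E_1\oplus\dots\oplus E_p$. Its $i$-th diagonal block has trace $s_i\operatorname{Tr}D_{ii}$, where $D_{ii}$ is the compression of $D(S)$ to $E_i$. If $g$ is the smallest real part of an eigenvalue of $B(S)$, then

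$$
g\,d_i\le s_i\operatorname{Tr}D_{ii}\qquad(i=1,\dots,p).
$$

For $D=I$, the case $i=1$ gives $g\le\lambda_1$. In general, dividing by $s_i$ and summing gives $g\operatorname{Tr}(S^{-1})\le\operatorname{Tr}D\le d$. ∎

### A.6 Proof of Theorem 7

**(a)** Identify $\mathbb R^d$ with the complex numbers, the quaternions or the octonions, with unit element $e$. For $|u|=1$, left multiplication $O_u$ by $u$ is orthogonal and satisfies $O_ue=u$ and $O_{-u}=-O_u$.

Fix $K_e\in\mathcal J_{\rm se}$ for the target $S_e$, and set $K(S_u)=O_uK_eO_u^\top$. This is well defined and continuous. Since $S_u=O_uS_eO_u^\top$, both the gap and $\mathcal E_2$ remain optimal.

**(b)** We use the following result of Adams (1962, Section 7). If $\xi$ is the tautological line bundle on $\mathbb{RP}^r$, then $[\xi\otimes\mathbb C]-1$ has order $2^{\lfloor r/2\rfloor}$ in reduced complex K-theory. An odd continuous map $\mathbb S^r\to GL_d(\mathbb R)$ trivializes $\xi^{\oplus d}$, so its existence forces $2^{\lfloor r/2\rfloor}$ to divide $d$. This is a classical route to the restriction on the dimensions of real division algebras.

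**Step 1: An odd invertible matrix.** Write $K=K(S_u)$ and

$$
\Gamma(u)=[\,u,\ Ku,\ \dots,\ K^{d-1}u\,].
$$

Then $\Gamma(-u)=-\Gamma(u)$. If $\Gamma(u)$ were singular, its range would be a proper $K$-invariant subspace containing $u$. The orthogonal complement would also be $K$-invariant, and $S_u$ would equal $mI$ there. The gap would then be $m$, contrary to the hypothesis. Hence $\Gamma(u)$ is invertible for every $u$.

**Step 2: Every great $r$-sphere meets $\mathcal D$.** Let $2^v$ be the largest power of two dividing $d$, and put $r=2v+2$. Either $d\ge3\cdot2^v$, or $d=2^v$ with $v\ge4$. In both cases $r\le d-1$.

On a great $r$-sphere disjoint from $\mathcal D$, the map $\Gamma$ would be continuous. Then $2^{v+1}$ would divide $d$, which is false.

**Step 3: Concentration.** Let $f(u)=\operatorname{dist}(u,\mathcal D)$ and $0<t\le\pi$. By Step 2, the set $\{f\le t\}$ contains a cap of radius $t$ in every great $r$-sphere. The relative measure of such a cap is

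$$
\frac{\int_0^t\sin^{r-1}x\,\mathrm dx}{\int_0^\pi\sin^{r-1}x\,\mathrm dx}\ge\Big(\frac t\pi\Big)^r,
$$

because $\sin(\alpha x)\ge\alpha\sin x$ for $\alpha\in[0,1]$ and $x\in[0,\pi]$. Averaging over a uniformly random great $r$-sphere gives $\Pr(f\le t)\ge(t/\pi)^r$.

The function $f$ is $1$-Lipschitz, so concentration on the sphere (Ledoux, 2001) gives $\Pr(f\le\mathbb Ef-s)\le e^{-(d-2)s^2/2}$ for $s\ge0$. Comparing the two bounds yields

$$
\mathbb Ef\le t+\sqrt{\frac{2r\log(\pi/t)}{d-2}}.
$$

Take $t=d^{-1/2}$ and use $r\le2\log_2d+2$. ∎
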